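# A Dimension-Free Theory of Boundary Length in Structured Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal policy with $k$ actions partitions the state space, and the area of its decision boundary controls how errors in locating that boundary become errors in decisions. This paper asks how large that area can be. Even for monotone policies with convex regions, all $\binom k2$ pairs of actions may be adjacent. We prove that, under convex action differences and any log-concave state distribution, the interfaces nevertheless fill fractions of their indifference hyperplanes that sum to at most $k-1$. In codimension $r$ the bound is $\binom{k-1}{r}$, and one example attains all these bounds. Consequently, the supremum of the boundary length is exactly $k-1$ times the largest hyperplane section, which gives $\sqrt2\,(k-1)$ on the unit cube in every dimension $d\ge2$. The proof rests on a monotonicity law for effective conductances between actions. For arbitrary convex action regions, a second argument gives the sharp Gaussian bound and the bound $74(k-1)$ on the cube. We deduce a policy reconstruction guarantee that is linear in $k$ and independent of the dimension.

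## 1. Introduction

Much of structural dynamic programming can be read as a description of the interfaces across which an optimal action changes. Pokou (2026) makes these interfaces the main object of study and attaches two kinds of complexity measure to them. The first kind counts regions, components and adjacent pairs of actions. The second kind is metric. It consists of the *boundary length*, the total $(d-1)$-dimensional volume of the interfaces, and a normalized version called geometric irregularity.

The Dimension-Free Geometry Theorem of that paper concerns only the counts. A bound on irregularity is invoked in the proof of its Boundary Compression Theorem, but is not derived. Yet the metric size of the boundary determines how many states are affected when the boundary is slightly misplaced. This leads to the question studied here:

> How long can the decision boundary of a structured policy with $k$ actions be, and does the answer depend on the dimension?

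Counting interfaces does not settle the question, because there may be $\binom k2$ of them. Bounding each region separately does not settle it either, because one convex region in the unit cube can have area of order $\min(k,d)$. In high dimension, both approaches give order $k^2$.

The objective of this paper is to show that the correct order is $k$, and to find the exact constant when action differences are convex. We compare each interface $\Gamma_{ab}$ with the whole hyperplane $H_{ab}$ on which actions $a$ and $b$ have equal value. For a log-concave state density $\rho$, the main inequality reads

$$
\sum_{\text{interfaces}}\frac{\int_{\Gamma_{ab}}\rho}{\int_{H_{ab}}\rho}\;\le\;k-1 .
$$

The number $k-1$ arises as the number of edges of a tree. We place an electrical network on the actions and bound each ratio by the probability that the corresponding edge belongs to a random spanning tree.

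Section 2 reviews earlier work, and Section 3 defines the geometric objects. Section 4 proves the main inequality in every codimension. Section 5 treats arbitrary convex regions, and Section 6 derives the reconstruction guarantee. Section 7 gives extremal examples, and Section 8 states what remains open.

## 2. Related Literature and Mathematical Positioning

### 2.1 Total Perimeter of Convex Regions

Glazyrin and Morić (2014) conjectured that $k$ non-overlapping convex bodies in a planar convex body of perimeter $p$ and diameter $D$ have total perimeter at most $p+2(k-1)D$. Pinchasi (2017) proved this, and Akopyan and Glazyrin (2023) gave a shorter proof. For a partition, the result says that the interior walls are no longer than $k-1$ longest chords.

This is the closest earlier result. Theorem 6 has the same form in every dimension and for every log-concave weight, and Theorem 5 replaces the largest section by each wall's own section. These theorems concern partitions defined by affine scores, that is, power diagrams (Aurenhammer, 1987). They do not contain Pinchasi's theorem, which covers arbitrary planar packings.

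### 2.2 Surface Area in High Dimension

The largest Gaussian surface area of a convex set is of order $d^{1/4}$ (Ball, 1993; Nazarov, 2003). For a polytope with $k$ facets, Nazarov's bound is $O(\sqrt{\log k})$; see Klivans, O'Donnell and Servedio (2008), and Livshyts (2014) for other rotation-invariant measures. Summing over regions gives $O(k\sqrt{\log k})$ for a Gaussian partition.

On the unit cube, summing over pairs gives $\sqrt2\binom k2$, and counting crossings along coordinate lines gives $d(k-1)$. We know of no earlier bound, for the cube or for general log-concave densities, that is both linear in $k$ and independent of $d$. The masses of individual interfaces also appear as regularity parameters in multiclass learning (Diakonikolas, Iakovidis and Ma, 2026).

### 2.3 Networks and Log-Concavity

Several ingredients of our proof are known. The derivatives of the cell masses of a power diagram form a weighted graph Laplacian (Kitagawa, Mérigot and Thibert, 2019). These masses are log-concave in the offsets by Prékopa's theorem, a fact used by Caplin and Nalebuff (1991) and recently by Ruan (2026). We also use the resistance identity of Foster (1949), its analogue for complexes (see Lyons, 2009), and the method of Garland (1973) for summing inequalities over links. For three actions, our inequality can be deduced from the convexity theorems of Busemann (1949) and Ball (1988).

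The new step is Theorem 4: making one action less attractive cannot decrease the effective conductance among the others.

## 3. Policy Geometry

### 3.1 Structured Markov Decision Processes

Consider a discounted Markov decision process with open convex state space $\mathcal S\subseteq\mathbb R^d$, actions $\mathcal A=\{1,\dots,k\}$ with $k\ge2$, and optimal state-action value function $Q^*$. Let $\pi^*(s)$ be the smallest maximizer of $Q^*(s,\cdot)$, and let $\mathcal R_a=\{s:\pi^*(s)=a\}$.

States are weighted by a probability density $\rho$ that is positive on $\mathcal S$ and zero elsewhere. For an $m$-dimensional set $E$ we write $\rho(E)=\int_E\rho\,d\mathcal H^m$, with $m$ clear from the context.

**Assumption 1 (Log-Concave States).** The density $\rho$ is log-concave.

We use two standard facts. Such a density satisfies $\rho(s)\le Ce^{-c|s|}$ for some $C,c>0$. Integrating a log-concave function over some of its variables gives a log-concave function (Prékopa, 1973).

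**Assumption 2 (Convex Action Differences).** For all $a,b\in\mathcal A$, the function $Q^*(\cdot,a)-Q^*(\cdot,b)$ is convex.

This is the assumption of the same name in Pokou (2026). Applied to both orders of a pair, it makes every difference affine. Thus, up to a term common to all actions, $Q^*(s,a)$ equals a score

$$q_a(s)=w_a\cdot s+\beta_a .$$

Every family of affine scores occurs: take them as rewards, and let all transitions lead to one fixed state.

**Assumption 3 (Convex Action Regions).** Every region $\mathcal R_a$ is convex.

Assumption 3 is weaker than Assumption 2. It is the conclusion of Pokou's Convex Region Theorem.

### 3.2 Geometric Complexity Measures

Under Assumption 3, discard the regions with empty interior and let $C_a$ denote the closures of the others. These closures cover $\mathcal S$ and have disjoint interiors. Put $\Gamma_{ab}=C_a\cap C_b\cap\mathcal S$ and $\Gamma=\bigcup_{a<b}\Gamma_{ab}$.

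**Definition 1 (Boundary Length and Largest Section).** With all integrals $(d-1)$-dimensional, set

$$
L_\rho=\sum_{a<b}\rho(\Gamma_{ab}),\qquad M(\rho)=\sup_{H\text{ hyperplane}}\rho(H).
$$

Triple intersections of the $C_a$ are $\mathcal H^{d-1}$-null. Otherwise, at a relative interior point of such an intersection, each of the three sets would contain a half-ball bounded by the same hyperplane, and two would overlap. Hence $L_\rho=\rho(\Gamma)$. For the uniform density on the unit cube we write $L$. In that case boundary length and geometric irregularity coincide.

Under Assumption 2, define for nonempty $J\subseteq\mathcal A$

$$
H_J=\{s\in\mathbb R^d:q_a(s)=q_b(s)\ \ \forall a,b\in J\},\qquad
G_J=\{s\in\mathcal S:\operatorname{argmax}_a q_a(s)=J\}.
$$

A nonempty $G_J$ is called a *stratum*. It is relatively open in $H_J$, and its codimension is the affine dimension of $\{w_a:a\in J\}$. The strata of codimension one are called *walls*. Their union equals $\Gamma$ up to an $\mathcal H^{d-1}$-null set.

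**Definition 2 (Effective Boundary Complexity).** The *share* of a stratum and the effective boundary complexity in codimension $r$ are

$$
p(G_J)=\frac{\rho(G_J)}{\rho(H_J)},\qquad
\mathcal B_r=\sum_{\operatorname{codim}G=r}p(G).
$$

The share is the probability that exactly the actions in $J$ are optimal, given that they are tied.

### 3.3 The Number of Interfaces

**Proposition 1 (Quadratic Adjacency).** For every $k$, there is a model on a three-dimensional cube that satisfies Assumption 2, has monotone rewards, monotone transitions and increasing differences, and has $\binom k2$ walls.

*Proof.* We use the cyclic polytope construction (Gale, 1963). On $(-6k^3,6k^3)^3$ take constant transitions and rewards

$$q_t(s)=s_1t+s_2t^2+s_3t^3-t^4,\qquad t\in\mathcal A .$$

The slopes are positive and increase with $t$, which gives the monotonicity properties. For $a\ne b$, consider the state

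$$s=\bigl(2ab(a+b),\,-(a^2+4ab+b^2),\,2(a+b)\bigr).$$

There $q_t(s)=a^2b^2-(t-a)^2(t-b)^2$, so exactly $a$ and $b$ are optimal. ∎

### 3.4 Discussion

Pokou (2026) states a linear bound on the number of interfaces, assuming both increasing differences and submodularity. As formulated there, these are opposite inequalities. On a box with totally ordered actions, together they make all action differences constant. Proposition 1 shows that the count can be quadratic when only increasing differences is kept. Weighting each wall by its share will restore the bound $k-1$, without any order assumption.

## 4. Structural Geometry of Optimal Ties

We first study a smooth random vector of scores, and return to the decision problem in Section 4.4. Unions of actions are abbreviated by juxtaposition, so that $jB=\{j\}\cup B$.

### 4.1 Tie Densities

Let $X\in\mathbb R^k$ have a positive log-concave density $f$ in the Schwartz class. For nonempty $I\subseteq\mathcal A$ and $x\in\mathbb R^k$, define

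$$
c_I(x)=\int_{\mathbb R}\int_{\{y_j\le x_j+t\ \ \forall j\notin I\}}f(x_I+t\mathbf 1,\,y)\,dy\,dt ,
$$

where $y$ collects the coordinates outside $I$. Let $f_I(x)$ be the same integral without the constraints on $y$. For the scores $X_a-x_a$, the quantity $f_I$ is the density of a tie among $I$, and $c_I$ is the density of such a tie at the maximum.

**Proposition 2 (Calculus of Ties).** Each $c_I$ is positive, smooth and log-concave, and

$$
\partial_jc_I=c_{jI}\quad(j\notin I),\qquad\qquad \sum_{a\in\mathcal A}\partial_ac_I=0. \tag{1}
$$

Let $x^T$ equal $0$ on $I$ and $T$ elsewhere. As $T\to\infty$, we have $c_I(x^T)\to f_I(0)$, and $c_{jJ}(x^T)\to0$ whenever $\varnothing\ne J\subseteq I$ and $j\notin I$.

*Proof.* Write

$$c_I(x)=\int_{\mathbb R}\int_{[0,\infty)^{\mathcal A\setminus I}}f(x+t\mathbf 1-z)\,dz\,dt,$$

with $z$ extended by zero on $I$. The map $(t,z)\mapsto t\mathbf 1-z$ is injective, so rapid decay permits differentiation under the integral. Prékopa's theorem gives log-concavity. Integrating $\partial_jf$ in $z_j$ gives the first identity. Invariance under $x\mapsto x+t\mathbf 1$ gives the second.

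The first limit follows from monotone convergence. For the second, $c_{jJ}(x^T)\le f_{jJ}(x^T)$. The right side integrates a Schwartz marginal of $f$ along the line $t\mapsto(T+t,t\mathbf 1_J)$, whose distance from the origin tends to infinity. ∎

### 4.2 Effective Conductance

Fix $1\le r\le k-1$. An *$m$-form* is an alternating real function of $m$ actions. For a set $K$ of $m$ actions, $\omega_K$ denotes the value of $\omega$ on $K$ listed in increasing order. The coboundary

$$(\delta\theta)(a_0,\dots,a_m)=\sum_{i=0}^m(-1)^i\,\theta(a_0,\dots,\widehat{a_i},\dots,a_m)$$

satisfies $\delta\delta=0$. Let $W$ be the space of coboundaries of $r$-forms.

Fix an action $j$. For $\omega\in W$, the identity $(\delta\omega)(j,\cdot)=0$ reads

$$\omega=\delta\alpha,\qquad\text{where }\alpha=\omega(j,\cdot). \tag{2}$$

Every $r$-form on $\mathcal A\setminus\{j\}$, extended by zero, arises as such an $\alpha$. Hence $\dim W=\binom{k-1}{r}$.

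**Definition 3 (Effective Conductance).** For $|I|=r+1$, set

$$
\kappa_I(x)=\min\Bigl\{\sum_{|K|=r+1}c_K(x)\,\omega_K^2\ :\ \omega\in W,\ \omega_I=1\Bigr\}.
$$

For $r=1$ this is the usual effective conductance between two nodes of the complete graph on $\mathcal A$ with edge conductances $c_{ab}$.

**Proposition 3 (Foster's Identity).** We have $\sum_{|I|=r+1}c_I/\kappa_I=\binom{k-1}{r}$.

*Proof.* Let $(e^\ell)$ be an orthonormal basis of $W$ for the norm $\|\omega\|^2=\sum_Kc_K\omega_K^2$. By the Cauchy–Schwarz inequality,

$$1/\kappa_I=\max_{0\ne\omega\in W}\omega_I^2/\|\omega\|^2=\sum_\ell(e^\ell_I)^2 .$$

Multiplying by $c_I$ and summing over $I$ gives $\dim W$. ∎

For $r=1$ we also use Kirchhoff's theorem (Lyons and Peres, 2016, Chapter 4). If a spanning tree is drawn with probability proportional to the product of its edge conductances, then it contains the edge $ab$ with probability $c_{ab}/\kappa_{ab}$.

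### 4.3 Conductance Monotonicity

Increasing $x_j$ penalizes action $j$. This raises the conductances that do not involve $j$, but may lower those that do. Log-concavity determines the sign of the net effect.

**Theorem 4 (Conductance Monotonicity Theorem).** If $|I|=r+1$ and $j\notin I$, then $\partial_j\kappa_I\ge0$ on $\mathbb R^k$. Consequently,

$$\kappa_I(0)\le f_I(0). \tag{3}$$

*Proof.* Let $\omega$ be the minimizer in Definition 3, and put $\alpha=\omega(j,\cdot)$. In the sums below, $B$, $J$ and $K$ range over subsets of $\mathcal A\setminus\{j\}$ of sizes $r-1$, $r$ and $r+1$ respectively.

A positive definite quadratic form is minimized over a fixed affine space, so the minimizer is unique and smooth in $x$. Its variation contributes nothing to the derivative of the minimum. Hence

$$
\partial_j\kappa_I=\sum_K(\partial_jc_K)\,\omega_K^2+\sum_J(\partial_jc_{jJ})\,\alpha_J^2 . \tag{4}
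$$

*Step 1: a local inequality.* Fix $B$, in any order, and define $v^B\in\mathbb R^k$ by $v^B_a=\alpha(B,a)$. This vector vanishes on $jB$. Let $\theta$ be the $r$-form supported on the orderings of $jB$, with $\theta(j,B)=1$. Then $(\delta\theta)(j,B,a)=(-1)^r$ for $a\notin jB$, and $\delta\theta$ vanishes on sets that do not contain $jB$.

In particular $(\delta\theta)_I=0$, so $\delta\theta$ is an admissible variation of $\omega$. Stationarity and (1) give

$$0=\sum_{a\notin jB}c_{jBa}\,v^B_a=\nabla c_{jB}\cdot v^B .$$

A positive log-concave function $c$ satisfies $c\,\nabla^2c\preceq\nabla c\,\nabla c^{\top}$. Therefore

$$\nabla^2c_{jB}(v^B,v^B)\le0. \tag{5}$$

*Step 2: an algebraic identity.* By (2), $\omega_K$ is a signed sum of the numbers $\alpha_{K\setminus a}$, $a\in K$. Reordering $K$ multiplies all the terms by the same sign. To multiply the terms indexed by $a$ and $b$, we may therefore order $K$ as $(B,a,b)$. The two terms are then $(-1)^{r-1}\alpha(B,b)$ and $(-1)^r\alpha(B,a)$. Thus

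$$
\omega_K^2=\sum_{a\in K}\alpha_{K\setminus a}^2-\sum_{\substack{a,b\in K\\ a\ne b}}v_a^{K\setminus ab}\,v_b^{K\setminus ab}, \tag{6}
$$

where the last sum is over ordered pairs.

*Step 3: summation.* Sum the left side of (5) over $B$. By (1), the diagonal entries of the Hessians contribute

$$\sum_J\alpha_J^2\sum_{a\in J}\partial_ac_{jJ}.$$

The off-diagonal entries are $\partial_a\partial_bc_{jB}=c_{jBab}$. By (6) and (1), they contribute

$$
\sum_Kc_{jK}\Bigl(\sum_{a\in K}\alpha_{K\setminus a}^2-\omega_K^2\Bigr)
=\sum_J\alpha_J^2\sum_{a\notin jJ}\partial_ac_{jJ}-\sum_K(\partial_jc_K)\,\omega_K^2 .
$$

Add the two contributions and use $\sum_{a\ne j}\partial_ac_{jJ}=-\partial_jc_{jJ}$. Comparison with (4) gives

$$\partial_j\kappa_I=-\sum_B\nabla^2c_{jB}(v^B,v^B)\ \ge\ 0 .$$

*Step 4: removal of the competing actions.* Monotonicity gives $\kappa_I(0)\le\kappa_I(x^T)$ for $T\ge0$. Choose $J_0\subset I$ of size $r$. Test Definition 3 with the coboundary of a form supported on $J_0$, normalized to equal $1$ on $I$. This gives

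$$\kappa_I(x^T)\le c_I(x^T)+\sum_{a\notin I}c_{aJ_0}(x^T).$$

By Proposition 2, the right side tends to $f_I(0)$. ∎

### 4.4 Effective Boundary Complexity

**Theorem 5 (Boundary Share Theorem).** Under Assumptions 1 and 2, for every $1\le r\le k-1$,

$$\mathcal B_r\le\binom{k-1}{r}.$$

In particular, the shares of the walls sum to at most $k-1$. No general-position hypothesis is required.

*Proof.* Let $S$ have density $\rho$, and let $Z$ be an independent standard Gaussian vector in $\mathbb R^k$. The vector with coordinates $X_a=q_a(S)+\varepsilon Z_a$ has a positive, log-concave Schwartz density. Set $p_I^\varepsilon=c_I(0)/f_I(0)$. Theorem 4 and Proposition 3 give

$$
p_I^\varepsilon\le\frac{c_I(0)}{\kappa_I(0)},\qquad\qquad
\sum_{|I|=r+1}p_I^\varepsilon\le\binom{k-1}{r}. \tag{7}
$$

Let $G=G_J$ have codimension $r$. Let $\mathcal I(G)$ consist of the sets $I\subseteq J$ of size $r+1$ whose slopes are affinely independent. For these sets $H_I=H_J$.

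Different strata have disjoint families $\mathcal I(G)$. Indeed, if $G_J$ and $G_{J'}$ shared a set $I$, all scores in $J\cup J'$ would agree on $H_I$, which forces $J=J'$. By (7), it therefore suffices to prove

$$p(G)\le\liminf_{\varepsilon\to0}\sum_{I\in\mathcal I(G)}p_I^\varepsilon. \tag{8}$$

Fix $I\in\mathcal I(G)$. Choose a linear map $z\mapsto u_I(z)\in\mathbb R^d$, depending only on $z_I$, such that $w_a\cdot u_I(z)+z_a$ is the same for all $a\in I$. With $\varphi_\varepsilon$ the $N(0,\varepsilon^2)$ density,

$$
c_I(0)=\iint\rho(s)\prod_{a\in I}\varphi_\varepsilon\bigl(t-q_a(s)\bigr)\;
\mathbb P\bigl(q_j(s)+\varepsilon Z_j\le t\ \ \forall j\notin I\bigr)\,dt\,ds .
$$

The integral for $f_I(0)$ omits the probability. Substitute $s=y+\varepsilon u_I(z)$ and $t=q_a(s)+\varepsilon z_a$, for any $a\in I$. This is an affine bijection from $H_I\times\mathbb R^I$ onto $\mathbb R^{d+1}$. Its constant Jacobian cancels in the ratio, so

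$$
p_I^\varepsilon=\frac{\mathbb E\int_{H_I}\rho(y+\varepsilon u_I(Z))\,\chi_\varepsilon(y,Z)\,dy}{\mathbb E\int_{H_I}\rho(y+\varepsilon u_I(Z))\,dy}.
$$

Here $\chi_\varepsilon$ indicates that the actions in $I$ maximize $q_a(y+\varepsilon u_I(Z))+\varepsilon Z_a$ over $\mathcal A$.

The flat $H_I$ meets the open convex set $\mathcal S$, so $\rho$ is continuous at almost every point of $H_I$. By exponential decay and dominated convergence, the denominator tends to $\rho(H_I)$.

Let $\Omega_I$ be the event that the actions in $I$ maximize $w_a\cdot u_I(Z)+Z_a$ over $a\in J$. On this event, for each $y\in G$, we have $\chi_\varepsilon(y,Z)=1$ for all small $\varepsilon$. Fatou's lemma gives

$$\liminf_{\varepsilon\to0}p_I^\varepsilon\ge p(G)\,\mathbb P(\Omega_I).$$

It remains to show that the events $\Omega_I$ cover the sample space. The constraints of the nonempty polyhedron

$$\{(u,t):w_a\cdot u+Z_a\le t\ \ \forall a\in J\}$$

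have rank $r+1$. At a point $(u,t)$ of a minimal face, $r+1$ independent constraints are active. They form a set $I\in\mathcal I(G)$. The vector $u-u_I(Z)$ is orthogonal to all slope differences within $I$, and these span the slope differences within $J$. Hence $\Omega_I$ occurs, and (8) follows. ∎

### 4.5 Dimension-Free Boundary Length

Put $m_{ab}=\rho(H_{\{a,b\}})$ if $w_a\ne w_b$, and $m_{ab}=0$ otherwise.

**Theorem 6 (Boundary Length Theorem).** Under Assumptions 1 and 2,

$$L_\rho\le\max_{\mathcal T}\sum_{ab\in\mathcal T}m_{ab}\le(k-1)\,M(\rho),$$

where $\mathcal T$ ranges over the spanning trees on $\mathcal A$.

*Proof.* If $G$ is a wall and $\{a,b\}\in\mathcal I(G)$, then $\rho(G)=p(G)\,m_{ab}$. Thus (8) gives

$$L_\rho\le\liminf_{\varepsilon\to0}\sum_{a<b}m_{ab}\,p_{ab}^\varepsilon .$$

By (7) and Kirchhoff's theorem, each sum is at most the expected $m$-weight of a random spanning tree. Every spanning tree has $k-1$ edges. ∎

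**Corollary 7 (Explicit Bounds).** Suppose that Assumption 2 holds.

1. On the unit cube, $L\le\sqrt2\,(k-1)$, and the strata of codimension $r$ have total volume at most $2^{r/2}\binom{k-1}{r}$.
2. If $\rho$ is log-concave with covariance matrix at least $\sigma^2\,\mathrm{Id}$, then $L_\rho\le(k-1)/\sigma$.

*Proof.* Every section of the unit cube by a flat of codimension $r$ has volume at most $2^{r/2}$ (Ball, 1986, 1989). A log-concave density on the line with variance one is at most $1$ (Lovász and Vempala, 2007), so in the second case $M(\rho)\le1/\sigma$. Apply Theorems 5 and 6. ∎

### 4.6 Discussion

The argument follows the chain

$$\text{Log-Concavity}\Longrightarrow\text{Conductance Monotonicity}\Longrightarrow\text{Share Bound}\Longrightarrow\text{Length Bound}.$$

It also applies when each $Q^*(\cdot,a)$ is a maximum of affine functions, as in finite partially observed problems with a finite horizon. If there are $N$ affine pieces in total, treating them as separate actions bounds the weighted area of the decision boundary by $(N-1)M(\rho)$.

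## 5. General Convex Policy Regions

We now use only Assumption 3, so the network of Section 4 is unavailable. For each pair $a<b$ of retained regions, choose a hyperplane $H_{ab}$ separating $C_a$ from $C_b$, with unit normal $n_{ab}$ pointing toward $C_b$. Let $E_{ab}$ be the part of $\Gamma_{ab}$ that lies in no third closure. These sets are pairwise disjoint, and $\rho(E_{ab})=\rho(\Gamma_{ab})$.

### 5.1 Boundary Counting Principle

The following is a nonlinear form of the nearest-point argument of Nazarov (2003).

**Proposition 8 (Boundary Counting Principle).** Let $0\in U\subseteq\mathbb R^d$, and let $T:U\to\mathcal S$ satisfy

$$(T(u)-T(u'))\cdot(u-u')>0\qquad(u\ne u'). \tag{9}$$

Say that the pair $ab$ is *hit* if $T(\lambda n_{ab})\in E_{ab}$ for some $\lambda\ne0$ with $\lambda n_{ab}\in U$. Then at most $k-1$ pairs are hit.

*Proof.* Call $u$ an *entry vector* of $C_a$ if $T(u)\in C_a$ and $u\cdot(y-T(u))\ge0$ for all $y\in C_a$. Two entry vectors $u,u'$ of one region satisfy $(u-u')\cdot(T(u)-T(u'))\le0$, so they coincide. A region containing $T(0)$ has entry vector $0$. Hence there are at most $k-1$ nonzero entry vectors.

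If $ab$ is hit, then $\lambda n_{ab}$ is an entry vector of $C_b$ when $\lambda>0$, and of $C_a$ when $\lambda<0$. Different pairs give different vectors, because the sets $E_{ab}$ are disjoint. ∎

**Corollary 9 (Gaussian States).** If $\rho$ is standard Gaussian and Assumption 3 holds, then

$$\sum_{a<b}\frac{\rho(\Gamma_{ab})}{\rho(H_{ab})}\le k-1,\qquad L_\rho\le\frac{k-1}{\sqrt{2\pi}}.$$

*Proof.* Take $T(u)=Z+u$ with $Z$ standard Gaussian. Almost surely, $ab$ is hit exactly when the orthogonal projection of $Z$ onto $H_{ab}$ lies in $E_{ab}$. This has probability $\rho(E_{ab})/\rho(H_{ab})$. Take expectations in Proposition 8, and use $M(\rho)=1/\sqrt{2\pi}$. ∎

### 5.2 Boundary Length on the Cube

On the cube, the coordinates of $T$ must slow down near the faces, which makes interfaces there harder to hit. We compensate with distributions that move additional mass toward the faces.

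**Theorem 10 (Convex Boundary Length Theorem).** If $\mathcal S=(0,1)^d$ and Assumption 3 holds, then $L\le74(k-1)$.

*Proof.* Let $\xi$ be uniform on the cube, and write $|E|=\mathcal H^{d-1}(E)$.

*Step 1: normals with a large coordinate.* Consider the pairs whose normal $n=n_{ab}$ has $\|n\|_\infty>1/4$. Let $i$ be the first index with $|n_i|=\|n\|_\infty$. The line $\xi+\mathbb Re_i$ meets $E_{ab}$ with probability $|n_i|\,|E_{ab}|\ge|E_{ab}|/4$.

When it does so at a point $y$, assign the pair to whichever of $C_a,C_b$ lies across $H_{ab}$ from $\xi$. The point $y$ is an $\ell_1$-nearest point of $H_{ab}$ to $\xi$, and it belongs to that region. Hence $\xi$ has the same $\ell_1$-distance from the region as from $H_{ab}$.

If two pairs are assigned to one region, $\xi$ is therefore $\ell_1$-equidistant from their hyperplanes. For distinct hyperplanes this has probability zero. For equal hyperplanes the two points $y$ coincide, which contradicts disjointness. Almost surely, a region containing $\xi$ receives no pair. Taking expectations, these pairs have total area at most $4(k-1)$.

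*Step 2: a monotone family.* For $|u|\le1/4$, put $m=1-2u^2$, $A=m+u$ and $B=m-u$. Define distribution functions on $(0,1)$ by

$$
F_u(y)=\begin{cases}\dfrac{B}{2m}(2y)^A,&y\le\frac12,\\[2mm]1-\dfrac{A}{2m}(2-2y)^B,&y\ge\frac12.\end{cases}
$$

This function is $C^1$ in $(u,y)$, and $F_u(1-y)=1-F_{-u}(y)$. Write $t=2\min(y,1-y)$, $g_u=\partial_yF_u$ and $v_u=-\partial_uF_u/g_u$. We claim that

$$v_u(y)\ge\frac t2,\qquad\qquad\sqrt{g_u(y)\,g_{-u}(y)}\ge e^{-4u^2}\,t^{-2u^2}. \tag{10}$$

By symmetry, assume $y\le1/2$. Then $g_u=(AB/m)\,t^{A-1}$, and

$$1\ge\frac{AB}{m}=1-\Bigl(2+\frac1m\Bigr)u^2\ge1-\frac{22}{7}u^2\ge e^{-4u^2}.$$

The last inequality holds at $u^2=0$ and $u^2=1/16$, and between them by convexity. Since $A(u)+A(-u)=2-4u^2$, the second claim follows. For the first, note that

$$A'=1-4u\ge0,\qquad \Bigl(\frac{B}{2m}\Bigr)'=-\frac{1+2u^2}{2m^2}\le-\frac12 .$$

As $\log t\le0$, we obtain $-\partial_uF_u\ge t^A/2$, while $g_u\le t^{A-1}$. This proves (10).

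Define $T(u)_i=F_{u_i}^{-1}(\xi_i)$ on $U=[-1/4,1/4]^d$. Each coordinate increases strictly with $u_i$, so (9) holds.

*Step 3: the remaining normals.* Let $n=n_{ab}$ satisfy $\|n\|_\infty\le1/4$. On $(H_{ab}\cap\mathcal S)\times(-1,1)$ define

$$\Psi(y,\lambda)=\bigl(F_{\lambda n_i}(y_i)\bigr)_{i\le d}.$$

Then $\Psi(y,\lambda)=\xi$ exactly when $T(\lambda n)=y$. The map $\Psi$ is injective, because $n\cdot T(\lambda n)$ increases strictly with $\lambda$. Its differential has coordinates $g_{\lambda n_i}(y_i)\bigl(dy_i-n_iv_{\lambda n_i}(y_i)\,d\lambda\bigr)$, with $dy\perp n$. Its Jacobian is therefore

$$D(y,\lambda)=\prod_ig_{\lambda n_i}(y_i)\cdot\sum_in_i^2\,v_{\lambda n_i}(y_i).$$

Put $t_i=2\min(y_i,1-y_i)$ and $\tau=\prod_it_i^{n_i^2}\le1$. By (10) and the weighted arithmetic–geometric mean inequality, the sum in $D$ is at least $\tau/2$. Applying the arithmetic–geometric mean inequality to the two products and using (10) again, we obtain for $1/\sqrt2\le\lambda<1$

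$$D(y,\lambda)+D(y,-\lambda)\ge e^{-4\lambda^2}\,\tau^{1-2\lambda^2}\ge e^{-4\lambda^2}.$$

The change-of-variables formula now gives

$$\mathbb P(ab\text{ is hit})\ge|E_{ab}|\int_{1/\sqrt2}^1e^{-4\lambda^2}d\lambda\ge0.29\,e^{-3}\,|E_{ab}|\ge\frac{|E_{ab}|}{70}.$$

The middle step is Jensen's inequality, since the mean of $\lambda^2$ on this interval is below $3/4$. By Proposition 8, these pairs have total area at most $70(k-1)$. Adding Step 1 completes the proof. ∎

## 6. Learning Policy Geometry

The Geometric Learning Guarantee of Pokou (2026) bounds policy error by an unspecified function of boundary error, namely the mass of a neighborhood of $\Gamma$. We make this function explicit by the Gaussian rotation argument (Pisier, 1986; Kindler and O'Donnell, 2012).

**Theorem 11 (Boundary Neighborhood Theorem).** Suppose that Assumptions 1 and 2 hold, and let $S$ have density $\rho$. For every $\varepsilon>0$,

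$$\mathbb P\bigl(\operatorname{dist}(S,\Gamma)\le\varepsilon\bigr)\le8\,(k-1)\,M(\rho)\,\varepsilon .$$

*Proof.* Extend $\pi^*$, its regions and its walls to $\mathbb R^d$ using the affine scores. Let $Z,Z'$ be standard Gaussian vectors in $\mathbb R^d$, independent of each other and of $S$. The density $\rho_\sigma$ of $S+\sigma Z$ is log-concave. It is an average of translates of $\rho$, so $M(\rho_\sigma)\le M(\rho)$.

Divide the path $S+\varepsilon(Z\cos\theta+Z'\sin\theta)$, $0\le\theta\le\pi$, into $N$ arcs of angle $2\eta=\pi/N$. By rotational invariance, the endpoints of each arc have the law of $Y\pm V$, where

$$Y=S+\varepsilon Z\cos\eta,\qquad V=\varepsilon Z'\sin\eta$$

are independent. The actions at the endpoints can differ only if the segment between them meets the closure of a wall. Given $V$, this has probability at most

$$\sum_{\text{walls }G}|n_G\cdot V|\int_{-1}^1\int_G\rho_{\varepsilon\cos\eta}(y-tV)\,dy\,dt,$$

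where $n_G$ is a unit normal to $G$. The inner integrals are bounded by $M(\rho)$ and tend to $\rho_\varepsilon(G)$ as $N\to\infty$. Also $\mathbb E|n_G\cdot Z'|=\sqrt{2/\pi}$ and $2N\sin\eta\to\pi$. Summing over the arcs and applying Theorem 6 to $\rho_\varepsilon$ gives

$$
\mathbb P\bigl(\pi^*(S+\varepsilon Z)\ne\pi^*(S-\varepsilon Z)\bigr)\le\sqrt{2\pi}\,\varepsilon L_{\rho_\varepsilon}\le\sqrt{2\pi}\,\varepsilon\,(k-1)M(\rho). \tag{11}
$$

Now let $\operatorname{dist}(s,\Gamma)\le\varepsilon$, and let $\mathcal R$ be the region containing $s$. It is convex, and its interior avoids the closure of $\Gamma$. Hence $\mathcal R\subseteq\{x:n\cdot(x-s)\le\varepsilon\}$ for some unit vector $n$.

If $s+\varepsilon Z$ and $s-\varepsilon Z$ receive the same action, so does their midpoint $s$. Both then lie in $\mathcal R$, and $|n\cdot Z|\le1$. Given $S=s$, the event in (11) therefore has probability at least $\mathbb P(|Z_1|>1)>0.317$. Since $\sqrt{2\pi}/0.317<8$, the theorem follows. ∎

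**Corollary 12 (Reconstruction Guarantee).** Under Assumptions 1 and 2, suppose that a reconstructed policy agrees with $\pi^*$ at every state farther than $\varepsilon$ from $\Gamma$. Then its disagreement probability is at most $8(k-1)M(\rho)\varepsilon$. For uniform states on the unit cube, it is at most $12(k-1)\varepsilon$.

*Proof.* Apply Theorem 11, with $M(\rho)\le\sqrt2$ on the cube. ∎

The order $k\varepsilon$ is optimal. For $\varepsilon\le1/(2k)$, the $\varepsilon$-neighborhood of the walls $s_1=i/k$, $1\le i<k$, has volume $2(k-1)\varepsilon$.

## 7. Validation on Extremal Examples

The constants of Section 4 can be checked on exactly solvable models.

**Proposition 13 (Sharpness).**

1. For every $k$, one model attains equality in Theorem 5 for all $r$.
2. For every log-concave $\rho$, the supremum of $L_\rho$ under Assumption 2 equals $(k-1)M(\rho)$. On the unit cube with $d\ge2$, it equals $\sqrt2\,(k-1)$ and is approached by monotone policies.
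3. Without log-concavity, $\mathcal B_1$ can be arbitrarily close to $\binom k2$.

*Proof.* (1) Take the uniform density on the simplex $\{s\in(0,\infty)^k:\sum_as_a=1\}$, with $q_a(s)=-s_a$. Let $|I|=r+1$. On $H_I$, the coordinates $y=\sum_{a\in I}s_a$ and $(s_j)_{j\notin I}$ are uniform on a simplex, so they have the law of normalized independent unit exponentials.

Exactly the actions in $I$ are optimal when $y/(r+1)<s_j$ for all $j\notin I$. This is a race between one exponential of rate $r+1$ and $k-r-1$ exponentials of rate one. Thus $p(G_I)=(r+1)/k$, and

$$\mathcal B_r=\binom{k}{r+1}\frac{r+1}{k}=\binom{k-1}{r}.$$

(2) Let $H=\{n\cdot s=h\}$ meet $\mathcal S$. Take $q_a(s)=\sum_{i<a}(n\cdot s-h_i)$, with $h_1<\dots<h_{k-1}$ tending to $h$. The walls are $k-1$ parallel sections, and Fatou's lemma gives $\liminf L_\rho\ge(k-1)\rho(H)$. On the cube, the section $s_1+s_2=1$ has area $\sqrt2$, and the corresponding scores are monotone with increasing differences.

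(3) In Proposition 1 the indifference hyperplanes are distinct, because the normal direction $(1,\,a+b,\,a^2+ab+b^2)$ determines $\{a,b\}$. In each wall, choose a point on no other such hyperplane, and take a small ball around it. Let $\rho$ be proportional to $1$ on these balls and to $\eta>0$ elsewhere in $\mathcal S$. Every wall's share tends to $1$ as $\eta\to0$. ∎

## 8. Conclusion

A structured policy can have quadratically many interfaces, but under convex action differences and log-concave states their total area never exceeds $k-1$ largest sections. The bound is optimal for every log-concave density, and the underlying inequality is sharp in every codimension. This determines the worst-case boundary length in that setting and gives an explicit conversion from boundary error to policy error.

For arbitrary convex regions, we have proved the sharp bound for Gaussian states and the optimal order on the cube. We have not proved the share inequality for arbitrary convex regions under an arbitrary log-concave density. In particular, it remains open whether the constant $74$ in Theorem 10 can be lowered to $\sqrt2$.
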